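# Learning Markov Networks: A Conditionally Tight Trade-off Between Time and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger and Srebro reduced the search for a maximum likelihood Markov network of treewidth $k$ on $n$ variables to the maximum hypertree problem. For fixed $k$, they approximated the gain in log likelihood over the independent model within a factor of $8^k k!(k+1)!$ in polynomial time. We ask how far this ratio can be improved by spending more time.

For fixed $r\le k$, we give a randomized algorithm with ratio $(4ek/r)^r$ and running time $\exp(O(n^{1/(r+1)}\log n))$. We prove a matching lower bound, assuming that 3SAT on $N$ clauses has no randomized $\exp(N^{1-\epsilon})$-time algorithm for any $\epsilon>0$. For an absolute constant $c>0$ and every $r\le ck$, ratio $(ck/r)^r$ cannot be achieved in time $\exp(n^\delta)$ for any $\delta<1/r$. This holds for binary data, and even if the output may have any constant treewidth. Under this assumption, the best ratio in time $\exp(n^\delta)$ is therefore a staircase: it is $\Theta(k)$ for $1/2<\delta<1$, it is $\Theta(k^2)$ for $1/3<\delta<1/2$, and so on.

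## 1 Introduction

This paper concerns the time needed to approximate a maximum weight hypertree. Under a hypothesis on 3SAT, we show that the order of growth in $k$ of the best ratio stays fixed over whole ranges of running times. It changes by a factor of $k$ at each of the times $\exp(n^{1/2}),\exp(n^{1/3}),\exp(n^{1/4}),\dots$

**1.1 The Problem.** Given a sample of $n$ discrete variables, we want the Markov network of treewidth $k$ under which the sample is most likely. A network is scored by its gain in log likelihood over the fully independent model. For $k=1$ the best network is a maximum spanning tree [CL68].

For larger $k$, Karger and Srebro [KS01] wrote the gain as a sum of clique weights and showed that maximizing it is NP-hard. They obtained ratio $8^k k!(k+1)!$ by rounding a linear program for shallow structures called windmill farms. They asked whether the ratio can be made independent of $k$.

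**1.2 Our Results.** Throughout, $k$ and $r$ are fixed and $n$ grows. Our lower bound is a reduction. For $r\le ck$, an algorithm with ratio $(ck/r)^r$ and running time $\exp(O(n^\delta))$ yields a randomized algorithm for 3SAT with running time $\exp(N^{r\delta+o(1)})$. Our upper bound is an unconditional algorithm with ratio $(4ek/r)^r$ and running time $\exp(O(n^{1/(r+1)}\log n))$.

If 3SAT needs randomized time $\exp(N^{1-o(1)})$, the two bounds give the following picture.

| Time $\exp(n^\delta)$ | Best ratio |
|---|---|
| $1/2<\delta<1$ | $\Theta(k)$ |
| $1/3<\delta<1/2$ | $\Theta(k^2)$ |
| $1/(r+1)<\delta<1/r$, with $r\le ck$ | $(\Theta(k/r))^r$ |

In particular, a ratio independent of $k$ is then impossible even in time $\exp(n^{0.99})$. The same table holds for maximum windmill farms.

The lower bound nests $r$ set packing instances inside one another, so that their gaps multiply. The difficulty is that each instance is meant to use only $k/r$ of the width, while a solution may spend all of its width on any one of them. We overcome this with a linear-size construction in which extra width is nearly useless: violating many packing constraints creates a dense minor.

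The algorithm does not pass through windmills. It cuts the unknown hypertree into $r+1$ levels of blocks of size $O(kn^{1/(r+1)})$, and applies the main constraint of the windmill program to whole blocks. The top block is found by enumeration. Each further level costs a factor of $O(k/r)$.

**1.3 Related Work.** The earlier hardness results that we know for hypertrees of fixed width concern exact solution and constant additive error [KS01, Sre01]. Karger and Srebro proved max-SNP hardness for windmills and conjectured that it extends to hypertrees. Liang and Srebro [LS05] studied the loss in replacing a hypertree by a windmill farm. Optimal chordal networks can be found in time exponential in $n$ [KNK14].

Trade-offs between time and approximation are known for set cover [CHK20], independent set [BCLNN17] and several other problems [BLP15]. We know of no earlier one for hypertrees.

Our reduction starts from the quasi-linear PCP of Bafna, Minzer and Vyas [BMV24]. The route from there to set packing is not new. It combines Håstad's test [Hås01] with the $\Omega(d)$ hardness proof for $d$-set packing of Lee, Svensson and Thiery [LST24], which builds on [HSS06, LM24]. We include a proof because we need quasi-linear size and bounded overlaps. The conversion of weights into samples follows Srebro [Sre01]. Recursive composition was used for Steiner problems by Halperin and Krauthgamer [HK03].

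Our rounding combines top-down sampling on a tree [GKR00] with scaling and alteration, as used for packing programs [BKNS12]. Linear programs over the states of a recursive decomposition also appear in [GLL19, BLR25].

## 2 Maximum-Likelihood Models and Clique Weights

We first recall how likelihood gains become clique weights. We then show that samples can simulate zero-one weights.

DEFINITION 2.1. *A $k$-numbering of a graph gives each vertex $v$ a number $\rho(v)\in\{1,\dots,n\}$ so that adjacent vertices have different numbers, and the set $C(v)$ of lower-numbered neighbors of $v$ is a clique of size at most $k$.*

A graph on at most $n$ vertices has a $k$-numbering exactly when it is triangulated and its cliques have size at most $k+1$. Indeed, sorting by decreasing number gives a perfect elimination order. We identify such a graph with its hypergraph of cliques and call it a *hyperforest of width $k$*. The graphs of treewidth at most $k$ are the subgraphs of these graphs.

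Given a sample, let
$$W(S)=\sum_{v\in S}\mathrm{Ent}(X_v)-\mathrm{Ent}(X_S),$$
where $\mathrm{Ent}$ is empirical entropy in nats. The best model on a hyperforest $G$ has log likelihood gain per observation
$$w(G)=\sum_v g(v,C(v)),\qquad g(v,C)=W(C\cup\{v\})-W(C). \tag{2.1}$$
Here $g(v,C)$ is a mutual information, so it is non-negative. Writing $W(S)=\sum_{h\subseteq S}w(h)$ gives the clique weights of [KS01]. Formula (2.1) is their sum over the cliques of $G$, grouped by highest-numbered vertex.

For a hypergraph $H$ and a graph $G$ on the same vertices, let $\mathrm{cov}(H,G)$ be the number of hyperedges of $H$ that are cliques of $G$.

LEMMA 2.1. *Fix $K\ge k\ge1$. Given a $(k+1)$-uniform hypergraph $H$ with $n$ vertices and $m\ge1$ hyperedges, let $L=8nm^3$. One can construct in polynomial time a sample of $n$ binary variables such that every hyperforest $G$ of width $K$ satisfies*
$$|2L^2w(G)-\mathrm{cov}(H,G)|\le 1/2.$$

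*Proof.* Construct a multiset $\Omega\subseteq\{\pm1\}^n$ of size $n^{O(K)}$ that is uniform on every set of at most $2K+2$ coordinates [ABI86]. Write $x^h=\prod_{v\in h}x_v$. The sample contains $L+\sum_{h\in H}x^h$ copies of each $x\in\Omega$.

Let $|S|\le K+1$. If $h\not\subseteq S$, then $x^h$ has mean zero over $\Omega$ given $x_S$. So the empirical marginal on $S$ has density $1+f$ relative to the uniform distribution, where $f=L^{-1}\sum_{h\in H,\,h\subseteq S}x^h$. Single variables are uniform, and hence $W(S)=\mathbf E[(1+f)\ln(1+f)]$, with the expectation over uniform $x$.

Since $|f|\le m/L\le1/2$, the integrand differs from $f+f^2/2$ by at most $|f|^3$. The monomials $x^h$ are orthonormal with mean zero. Thus $2L^2W(S)$ differs from the number of hyperedges inside $S$ by at most $2m^3/L$. Formula (2.1) involves $2n$ values of $W$, so the total error is at most $4nm^3/L=1/2$. ∎

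## 3 Problem Definition

**3.1 Hypertrees and Windmill Farms.** In the *maximum hypertree problem* we are given a set $V$ of $n$ vertices and weights $w(h)$ for $2\le|h|\le k+1$. The weights are *monotone*: $W(S)=\sum_{h\subseteq S}w(h)$ is non-decreasing on sets of size at most $k+1$. Equivalently, all gains $g(v,C)$ are non-negative. We seek a hyperforest of width $k$ that maximizes (2.1). For non-negative weights, and for weights that come from a sample, a solution can be completed to a maximal hyperforest (a hypertree) without loss.

A *$k$-windmill farm* is obtained from a rooted forest, with at most $k+1$ vertices on each root-to-leaf path, by joining every vertex to all its ancestors. It is a hyperforest of width $k$.

A randomized algorithm has *ratio* $R$ if its output has expected weight at least $1/R$ times the optimum. Running times omit factors polynomial in the input length. The notation $\tilde O$ hides polylogarithmic factors, which may depend on all fixed parameters.

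**3.2 The Trade-off.** Our two main theorems are unconditional.

THEOREM 3.1. (LOWER BOUND) *There is an absolute constant $c\in(0,1)$ with the following property. Fix integers $1\le r\le ck$ and $K\ge k$, and a real $\delta>0$. Suppose that the maximum hypertree problem of width $k$ has an algorithm with ratio $(ck/r)^r$ and running time $\exp(O(n^\delta))$. Then 3SAT on $N$ clauses has a bounded-error randomized algorithm with running time $\exp(\tilde O(N^{r\delta}))$.*

*It suffices that the algorithm work for zero-one weights on $(k+1)$-sets, or that it work for samples of binary variables. In either case it may output a hyperforest of width $K$, and it need only compete with the best $k$-windmill farm.*

THEOREM 3.2. (UPPER BOUND) *For fixed $1\le r\le k$, the maximum hypertree problem with monotone weights has a randomized algorithm with ratio*
$$\left(\frac{e(k+1+2r)}{r}\right)^r\le\left(\frac{4ek}{r}\right)^r$$
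*and running time $\exp(O(n^{1/(r+1)}\log n))$. The same holds for finding a maximum weight $k$-windmill farm.*

To read the first theorem as a bound on running time, we assume the following.

HYPOTHESIS 3.1. *There is no $\epsilon>0$ for which 3SAT on $N$ clauses has a bounded-error randomized algorithm with running time $\exp(O(N^{1-\epsilon}))$.*

Unlike the Exponential Time Hypothesis, this allows running time $2^{o(N)}$. The distinction matters because subexponential algorithms for 3SAT have recently been reported; see the discussion in [arX26a]. A hypothesis of this kind is used under the name Almost-ETH in [arX26b].

COROLLARY 3.1. *Assume Hypothesis 3.1.*

*(a) For $1\le r\le ck$ and $1/(r+1)<\delta<1/r$, the best ratio achievable in time $\exp(O(n^\delta))$ lies between $(ck/r)^r$ and $(4ek/r)^r$.*

*(b) Let $\beta>0$ be a non-integer, and let $k$ be large enough in terms of $\beta$. The infimum of those $\delta$ for which ratio $k^\beta$ is achievable in time $\exp(O(n^\delta))$ is exactly $1/\lceil\beta\rceil$.*

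*Proof.* Part (a) combines the two theorems. For (b), apply Theorem 3.1 with $r=\lceil\beta\rceil$ and Theorem 3.2 with $r=\lfloor\beta\rfloor$. If $\beta<1$, replace the latter by exhaustive search in time $n^{O(kn)}$. ∎

## 4 Hardness for One Level

For a uniform hypergraph $H$, we compare two quantities:

- $\mathrm{farm}(H)$ is the largest number of hyperedges that occur as root-to-leaf paths of a single rooted forest.
- $\mathrm{cov}_K(H)$ is the maximum of $\mathrm{cov}(H,G)$ over graphs $G$ of treewidth at most $K$.

If $H$ is $(k+1)$-uniform, some $k$-windmill farm covers $\mathrm{farm}(H)$ hyperedges. We will make it hard to distinguish large $\mathrm{farm}(H)$ from small $\mathrm{cov}_K(H)$.

**4.1 Set Packing at Quasi-Linear Size.** A *label cover* instance is a bipartite graph with left alphabet $\Sigma$, right alphabet $\Sigma'$, and a map $\phi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge $uv$ if $\phi_{uv}$ takes the label of $u$ to the label of $v$.

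THEOREM 4.1. ([BMV24, Theorem 1.2]) *For every fixed $\eta>0$, a polynomial-time reduction maps 3CNF formulas with $N$ clauses to label cover instances of size $\tilde O(N)$ with constant alphabets. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction.*

LEMMA 4.1. *For every fixed prime $p$, a polynomial-time reduction maps a formula with $N$ clauses to a list of $M$ linear equations over $\mathbb F_p$, each in three distinct variables, with $N\le M=\tilde O(N)$. If the formula is satisfiable, some assignment satisfies at least half the equations. Otherwise, no assignment satisfies more than a $2/p$ fraction.*

*Proof.* Apply Theorem 4.1 with $\eta=p^{-2}$. For each left vertex $u$, create variables $A_u(y)$ and $A'_u(y)$ for $y\in\mathbb F_p^\Sigma$. For each right vertex $v$, create variables $B_v(x)$ for $x\in\mathbb F_p^{\Sigma'}$.

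Choose uniformly an edge $uv$ with map $\phi$, vectors $x$ and $y$, and a scalar $\lambda$. Choose $\mu\in\mathbb F_p^\Sigma$ with independent coordinates, each zero with probability $1/2$ and uniform otherwise. Form the equation
$$A_u(y)+B_v(x)+\lambda=A'_u(y+x\circ\phi+\mu+\lambda\mathbf 1).$$
This distribution is uniform on a list with constantly many equations per edge. Repeat the list if necessary so that $M\ge N$.

Given a labeling that satisfies every edge, let each table return the coordinate indexed by its vertex's label. The equation then holds whenever $\mu$ vanishes at the label of $u$, which has probability at least $1/2$.

Now suppose the formula is unsatisfiable, and fix any assignment. Let $\omega$ be a primitive $p$th root of unity. For $t\in\mathbb F_p$, put $f_1=\omega^{tA_u}$, $f_2=\omega^{tB_v}$ and $f_3=\omega^{tA'_u}$. Fourier expansion shows that the satisfied fraction is $p^{-1}\sum_t\mathbf E_{uv}[\Delta_t]$, where $\Delta_0=1$ and
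$$\Delta_t=\sum_{\gamma:\ \sum_i\gamma_i=t}\hat f_1(\gamma)\,\hat f_2(\phi_*\gamma)\,\overline{\hat f_3(\gamma)}\;2^{-|\gamma|}.$$
Here $|\gamma|$ is the size of the support of $\gamma$, and $(\phi_*\gamma)_j=\sum_{i:\phi(i)=j}\gamma_i$. By Cauchy–Schwarz and Parseval,
$$|\Delta_t|^2\le\sum_{\gamma:\ \sum_i\gamma_i=t}|\hat f_1(\gamma)|^2\,|\hat f_2(\phi_*\gamma)|^2\,4^{-|\gamma|}.$$

Fix $t\ne0$. Label $u$ by drawing $\gamma$ with probability $|\hat f_1(\gamma)|^2$ and taking a random element of its support, or any label if $\gamma=0$. Label $v$ in the same way using $f_2$.

In each term above, $\phi_*\gamma$ is nonzero, and every element of its support has a preimage in the support of $\gamma$. When these two vectors are drawn, the edge is therefore satisfied with probability at least $1/|\gamma|\ge4^{-|\gamma|}$. Hence $\mathbf E_{uv}|\Delta_t|^2\le p^{-2}$, and the satisfied fraction of equations is at most $2/p$. ∎

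A *packing* in a set family $\mathcal S$ is a subfamily of pairwise disjoint sets. Let $\nu(\mathcal S)$ be the largest size of a packing.

LEMMA 4.2. *There is an absolute constant $c_0\in(0,1)$ such that the following holds for every fixed $d\ge336$. A randomized polynomial-time reduction maps a formula with $N$ clauses to an integer $\sigma\ge1$ and a nonempty family $\mathcal S$ of $\tilde O(N)$ sets of size $d$, partitioned into $O_d(1)$ packings.*

- *If the formula is satisfiable, then $\nu(\mathcal S)\ge c_0d\sigma$ with probability at least $1/15$.*
- *Otherwise, $\nu(\mathcal S)\le\sigma$ with probability at least $1-2^{-N}$.*

*Proof.* Choose a prime $p\in[d/14,d/7]$, so that $p\ge24$, and apply Lemma 4.1. Replace each variable by as many *clones* as it has occurrences. There are $3M$ clones.

A *test* is a random equation with each variable replaced by a random one of its clones. Each clone occurs in a test with probability $1/M$. An assignment to the clones defines a random assignment to the variables, in which each variable independently copies a random clone. Since each equation has distinct variables, a test passes with probability equal to the expected satisfied fraction under this random assignment.

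A *constraint* is the conjunction of two independent tests. Draw $T=\lfloor p/24\rfloor M$ independent constraints, and discard all those containing a clone that occurs in more than $p$ of them. Put $\sigma=4M$.

Suppose the formula is unsatisfiable. The probability that some assignment to the clones satisfies $4M$ of the drawn constraints is at most
$$p^{3M}\binom{T}{4M}\left(\frac4{p^2}\right)^{4M}\le p^{3M}\left(\frac{eT}{Mp^2}\right)^{4M}\le p^{-M}\le2^{-N}.$$

Suppose it is satisfiable. Give each clone the value of its variable in the assignment of Lemma 4.1. Each constraint is satisfied with probability at least $1/4$. Condition on this constraint. By Markov's inequality, each of its at most six clones occurs in $p$ or more other constraints with probability at most $2T/(Mp)\le1/12$. So the expected number of satisfied, undiscarded constraints is at least $T/8$. This number is at most $T$, so it is at least $T/16$ with probability at least $1/15$. Moreover, $T/16\ge pM/768\ge c_0d\sigma$ for $c_0=1/43008$.

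It remains to encode the constraints as sets, for which we use the gadget of [LST24]. For each clone $z$, give the remaining constraints $i$ that contain it distinct offsets $b_{z,i}\in\mathbb F_p$. For each remaining constraint $i$ and each satisfying assignment $\psi$ to its clones, form the set
$$\{i\}\ \cup\ \{(z,\ \xi,\ \psi(z)\xi+b_{z,i}) : z\text{ occurs in }i,\ \xi\in\mathbb F_p\}.$$
It has at most $6p+1\le d$ elements. Pad it to size $d$ with private elements.

Distinct parallel lines are disjoint, and lines of different slopes meet. So two sets are disjoint exactly when they come from different constraints and agree on all shared clones. Thus $\nu(\mathcal S)$ is the largest number of remaining constraints that can be satisfied together.

Each set meets fewer than $6p\cdot p^6$ others, so greedy coloring partitions $\mathcal S$ into at most $6p^7$ packings. If the family is empty, output a single set instead. ∎

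**4.2 Making Extra Width Useless.** A graph of large width can cover many overlapping sets, so the gap in Lemma 4.2 does not pass directly to hypertrees. The next construction transfers it, whatever the allowed width.

THEOREM 4.2. (HUB CONSTRUCTION) *Let $\mathcal S$ be a family of $d$-sets on a ground set $U$, partitioned into $\chi$ packings. Let $K\ge1$, and let $J\ge K\chi^2$ be prime. There is an explicit $(d+1)$-uniform hypergraph $H$, with $J^2|U|+\chi J$ vertices and $J^2|\mathcal S|$ hyperedges, such that*
$$\mathrm{farm}(H)\ge J^2\nu(\mathcal S),\qquad \mathrm{cov}_K(H)\le2J^2\nu(\mathcal S).$$

*Proof.* Name the packings by distinct elements of $\mathbb F_J$, called colors. Create a *hub* $z_{i,j}$ for each color $i$ and each $j\in\mathbb F_J$. For each $\ell=(a,b)\in\mathbb F_J^2$, create a copy $U\times\{\ell\}$ of the ground set. For each such $\ell$ and each set $S$ of color $i$, include the hyperedge
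$$(S\times\{\ell\})\cup\{z_{i,\,ai+b}\}.$$

Take a maximum packing in every copy. Each resulting hyperedge contains one hub, and these hyperedges are disjoint outside the hubs. Make the hubs roots, and arrange the rest of each hyperedge as a path below its hub. This proves the first inequality.

Now let $G$ have treewidth at most $K$. Call a copy $\ell=(a,b)$ *bad* if $G$ covers the hyperedges of two intersecting sets in that copy. These sets have different colors $i$ and $i'$. So some vertex of the copy is adjacent to both $z_{i,ai+b}$ and $z_{i',ai'+b}$. Choose one such two-edge path for each bad copy.

The middle vertices of these paths lie in different copies. Their pairs of endpoints are also different, since two points determine a line. Contracting one edge of each path shows that $G$ has a simple minor on the $\chi J$ hubs with one edge per bad copy. This minor has treewidth at most $K$, and hence at most $K\chi J$ edges.

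A copy that is not bad contributes at most $\nu(\mathcal S)$ covered hyperedges. A bad copy contributes at most $|\mathcal S|\le\chi\nu(\mathcal S)$. Therefore
$$\mathrm{cov}(H,G)\le(J^2+K\chi^2J)\,\nu(\mathcal S)\le2J^2\nu(\mathcal S).\qquad∎$$

## 5 Hardness in the General Case

We now nest the construction. For uniform hypergraphs $H$ and $H'$, form $H\circ H'$ from one copy of $H$ and, for each $h\in H$, a fresh copy $H'_h$ of $H'$. Its hyperedges are the sets $h\cup h'$ with $h\in H$ and $h'\in H'_h$.

LEMMA 5.1. *We have $\mathrm{farm}(H\circ H')\ge\mathrm{farm}(H)\,\mathrm{farm}(H')$ and $\mathrm{cov}_K(H\circ H')\le\mathrm{cov}_K(H)\,\mathrm{cov}_K(H')$.*

*Proof.* Take an optimal forest for $H$. Below the leaf of each root-to-leaf path that is a hyperedge $h$, attach an optimal forest for $H'_h$. This gives the first inequality.

For the second, if $h\cup h'$ is a clique of $G$, then so are $h$ and $h'$. Induced subgraphs of $G$ have treewidth at most $K$. So there are at most $\mathrm{cov}_K(H)$ choices for $h$, and for each of them at most $\mathrm{cov}_K(H')$ choices for $h'$. ∎

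The second inequality allows both factors the full width $K$. This is why Theorem 4.2 has to hold for $K$ much larger than $d$.

*Proof of Theorem 3.1.* Let $c=\min(c_0/32,\,1/672)$ and $R=(ck/r)^r\ge1$. Put $d=\lfloor(k+1)/r\rfloor-1$, so that $d\ge k/(2r)\ge336$.

Given a formula, apply Lemma 4.2 and then Theorem 4.2, with a constant prime $J$. Compose $r$ copies of the resulting hypergraph. Finally, add the same $k+1-r(d+1)$ new vertices to every hyperedge. If any are added, this is composition with a single hyperedge on the outside, so Lemma 5.1 applies to it as well.

We obtain a $(k+1)$-uniform hypergraph $H$ with $n=\tilde O(N^r)$ vertices and $m=\tilde O(N^r)$ hyperedges. Let $\tau=(2J^2\sigma)^r\ge1$. If the formula is unsatisfiable, then $\mathrm{cov}_K(H)\le\tau$ with probability at least $1-2^{-N}$. If it is satisfiable, then with probability at least $1/15$,
$$\mathrm{farm}(H)\ge(c_0d/2)^r\,\tau\ge8R\tau. \tag{5.1}$$

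Run the assumed algorithm on the indicator weights of $H$, or on the sample from Lemma 2.1. Accept if its output $G$ has $\mathrm{cov}(H,G)>\tau$.

An unsatisfiable formula is accepted with probability at most $2^{-N}$. When (5.1) holds, for either kind of input,
$$\mathbf E[\mathrm{cov}(H,G)]\ge\frac{8R\tau-1/2}{R}-\frac12\ge7\tau.$$
Since $\mathrm{cov}(H,G)\le m$, we then accept with probability at least $1/m$.

Repeating the whole procedure polynomially many times decides the formula with bounded error. The total time is $\exp(\tilde O(N^{r\delta}))$. ∎

## 6 A Matching Approximation Algorithm

In this section we prove Theorem 3.2. Let $q=\lceil n^{1/(r+1)}\rceil$, and let $\mathcal T$ be the complete $2q$-ary tree with depths $0,\dots,r$. We speak of *nodes* of $\mathcal T$ and *vertices* of $V$. We write $a\preceq b$ if node $a$ is an ancestor of $b$ or equal to it.

**6.1 Levels of Separators.** We use a standard separator argument.

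LEMMA 6.1. *For every graph $G$ on $V$ of treewidth at most $k$, there is a map $\mathrm{pos}:V\to\mathcal T$ that sends at most $(k+1)q$ vertices to each node and sends adjacent vertices to comparable nodes.*

*Proof.* We show by induction on $j$ how to place a set $Y$ of at most $q^{j+1}$ vertices in a subtree of height $j$. For $j=0$, place all of $Y$ at the single node.

For $j>0$, root a tree decomposition of $G[Y]$ of width at most $k$, and start with $X=\emptyset$ and no vertex marked. While more than $q^j$ vertices are unmarked, choose a deepest bag whose subtree contains more than $q^j$ unmarked vertices. Add that bag to $X$, and mark all vertices in its subtree.

There are fewer than $q$ steps, so $|X|\le(k+1)q$. Each component of $G[Y]-X$ is either never marked, or is marked in a single step and lies in the subtree of one child of the chosen bag. In both cases it has at most $q^j$ vertices.

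Start with the components as groups, and merge two groups whenever their total size is at most $q^j$. In the end all groups but at most one have more than $q^j/2$ vertices, so there are at most $2q$ groups. Place $X$ at the root, and place the groups recursively below different children. ∎

**6.2 A Linear Program.** Different subtrees of $\mathcal T$ will be filled in independently. A vertex placed near the root could then acquire lower-numbered neighbors in several subtrees, and these would not form a clique. To prevent this, each vertex declares in advance a node, its *home*, whose root path must contain all such neighbors.

DEFINITION 6.1. *A state $s$ at a node $a$ consists of a graph $G_s$ on a set $U_s\subseteq V$, together with three labels for each $v\in U_s$: a number $\rho(v)$, a node $\mathrm{pos}(v)\preceq a$, and a node $\mathrm{home}(v)\succeq\mathrm{pos}(v)$. We require that:*

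1. *at most $(k+1)q$ vertices have any one position;*
2. *$\rho$ is a $k$-numbering of $G_s$, with lower neighborhoods $C_s(v)$;*
3. *$\mathrm{pos}(u)\preceq\mathrm{home}(v)$ whenever $u\in C_s(v)$.*

The state *introduces* the vertices with position $a$. Its *value* is
$$\mathrm{val}(s)=\sum_{v\in U_s:\ \mathrm{home}(v)=a}g(v,C_s(v)).$$
A state is *restricted* to an ancestor $a'$ of its node by deleting the vertices positioned strictly below $a'$. The result is a state at $a'$. Write $s\prec t$ if $s$ is the restriction of $t$ to a proper ancestor.

A state has at most $(r+1)(k+1)q$ vertices. Each is described, with its labels and lower neighbors, by $O((k+r)\log n)$ bits. So there are $\exp(O(q\log n))$ states, and they can be listed in this time.

For each state $s_0$ at the root, consider the following program. It has a variable $x_s\ge0$ for $s=s_0$ and for each $s\succ s_0$.
$$\max\ \sum_s x_s\,\mathrm{val}(s)\qquad\text{subject to } x_{s_0}=1\text{ and}$$
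$$\sum_{t\succ s:\ t\text{ is at }b}x_t=x_s\qquad\text{for each $s$ and each child $b$ of its node,} \tag{6.1}$$
$$\sum_{t\succ s:\ t\text{ introduces }v}x_t\le x_s\qquad\text{for each $s$ and each }v\in V. \tag{6.2}$$
Constraint (6.2) is the analogue for states of the path constraint in [KS01, Section 6.1]. We solve all these programs and keep the best solution. This takes the time claimed in Theorem 3.2.

LEMMA 6.2. *The best program has value at least the weight of any hyperforest $G$ of width $k$.*

*Proof.* Fix a $k$-numbering of $G$ and the positions from Lemma 6.1. The positions of the clique $C(v)\cup\{v\}$ are pairwise comparable. Let $\mathrm{home}(v)$ be the deepest of them.

At each node $a$, take the state induced on the vertices with $\mathrm{pos}(v)\preceq a$. Set the variables of these states to one and all others to zero. These states are restrictions of one another along root paths, and each vertex is introduced once. So the constraints hold. The state at $\mathrm{home}(v)$ contains all of $C(v)$, so the objective equals (2.1). ∎

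**6.3 A Rounding Scheme.** Let $\alpha=r/(k+1+2r)$. We build a graph $F$ on $V$ in three steps.

1. Make the root *active* and choose $s_0$ there. If a node is active with chosen state $s$, make each child active independently with probability $\alpha$. At each active child, independently choose a state $t\succ s$ with probability $x_t/x_s$. By (6.1), this is a distribution.

2. *Award* a vertex $v$ to an active node $a$ if the state chosen at $a$ introduces $v$, and no other chosen state of the same or greater depth does. There is at most one such node, which we call $a_v$. The vertex takes its labels from the state there.

3. Join awarded vertices $u$ and $v$ if $a_u$ and $a_v$ are comparable and $u,v$ are adjacent in the state chosen at the deeper node. Leave all other vertices isolated.

The chosen states along a root path are restrictions of one another. This gives the following property.

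(∗) *If $a$ is active and $a_u,a_v\preceq a$, then $F$ agrees with the state chosen at $a$ on the labels and the adjacency of $u$ and $v$.*

LEMMA 6.3. *The graph $F$ is a hyperforest of width $k$. Moreover, $a_u\preceq\mathrm{home}(v)$ for every lower-numbered neighbor $u$ of $v$ in $F$.*

*Proof.* Let $u$ and $v$ be adjacent, and apply (∗) at the deeper of $a_u$ and $a_v$. Their numbers differ. If $u$ has the lower number, condition 3 gives $a_u\preceq\mathrm{home}(v)$.

Also $a_v\preceq\mathrm{home}(v)$. Hence $v$ and its lower neighbors $C_F(v)$ are all awarded to nodes on one root path. Apply (∗) at the deepest of these nodes. By condition 2, $C_F(v)$ is a clique of size at most $k$. ∎

Let $s$ be a state at $a$, and let $v\in U_s$ have home $a$. Say that the pair $(s,v)$ *succeeds* if $s$ is chosen and every vertex of $C_s(v)\cup\{v\}$ is awarded to its position in $s$.

LEMMA 6.4. *Each such pair succeeds with probability at least $(\alpha/e)^r x_s$.*

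*Proof.* Assume $x_s>0$. Let $a_0,\dots,a_\ell=a$ be the root path of $a$, and let $s_0,\dots,s_\ell=s$ be the restrictions of $s$ to its nodes. The state $s$ is chosen with probability $\alpha^\ell x_s\ge\alpha^rx_s$. Condition on this event. The processes in the subtrees hanging off the path remain independent.

Let $u\in C_s(v)\cup\{v\}$ have position $a_i$. A *rival* of $u$ is a state that introduces $u$ at a node other than $a_i$ of depth at least $i$. The pair succeeds if no rival of any such $u$ is chosen.

A chosen rival cannot lie below $a_i$, because all states chosen there give $u$ position $a_i$. So it lies in a subtree hanging off $a_j$ for some $j<i$, and it extends $s_j$. Such a rival $t$ is chosen with conditional probability
$$\alpha^{\mathrm{depth}(t)-j}\,\frac{x_t}{x_{s_j}}\le\alpha^{i-j}\,\frac{x_t}{x_{s_j}}.$$
By (6.2), these probabilities sum to at most $\alpha^{i-j}$ for fixed $u$ and $j$. Summing over $j<i$ and the at most $k+1$ vertices $u$, the expected number of chosen rivals is at most $(k+1)\alpha/(1-\alpha)$.

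For a hanging subtree with root $b$, let $\pi_b$ be the probability that it contains a chosen rival. We have just shown that $\sum_b\pi_b\le(k+1)\alpha/(1-\alpha)$. Also $\pi_b\le\alpha$, since $b$ must be active. Using independence and $1-y\ge e^{-y/(1-y)}$, the probability that no rival is chosen is
$$\prod_b(1-\pi_b)\ \ge\ \exp\left(-\frac{(k+1)\alpha}{(1-\alpha)^2}\right)=\exp\left(-r\,\frac{(k+1)(k+1+2r)}{(k+1+r)^2}\right)\ \ge\ e^{-r}.\qquad∎$$

*Proof of Theorem 3.2.* Suppose $(s,v)$ succeeds. Property (∗) gives $C_s(v)\subseteq C_F(v)$. Conversely, by Lemma 6.3 every $u\in C_F(v)$ is awarded to a node on the root path of $\mathrm{home}(v)$, so (∗) gives $u\in C_s(v)$. Thus $v$ contributes exactly $g(v,C_s(v))$ to $w(F)$.

For each $v$, at most one pair succeeds, since $s$ must be the state chosen at the home that $v$ has in $F$. Vertices with no successful pair contribute non-negative gains, by monotonicity. Lemma 6.4 therefore gives
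$$\mathbf E[w(F)]\ge(\alpha/e)^r\sum_s x_s\,\mathrm{val}(s).$$
With Lemma 6.2, this proves the theorem for hypertrees.

For windmill farms, allow only states in which $\mathrm{home}(v)=\mathrm{pos}(v)$ for all $v$, and $C_s(u)\subseteq C_s(v)$ whenever $u\in C_s(v)$. Both conditions are preserved by restriction.

To represent an optimal farm, number ancestors before descendants. In Lemma 6.1, use as bags the root paths of its forest, intersected with $Y$. A vertex is then never placed strictly above one of its ancestors. So the states constructed in Lemma 6.2 are allowed.

In the output, suppose $u'\in C_F(u)$ and $u\in C_F(v)$. Lemma 6.3 gives $a_{u'}\preceq a_u\preceq a_v$, and (∗) gives $u'\in C_F(v)$. The lower-neighbor relation is thus a partial order in which the predecessors of each vertex form a chain of size at most $k$. Hence $F$ is a $k$-windmill farm. The analysis of its weight is unchanged. ∎

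## 7 Conclusions

Under Hypothesis 3.1, the best ratio for maximum hypertrees in time $\exp(n^\delta)$ is $(\Theta(k/r))^r$ whenever $1/(r+1)<\delta<1/r$ and $r\le ck$. The same holds for windmill farms and for the likelihood gain on binary data. Both bounds reflect one fact: $n$ vertices have room for $r$ nested packing problems of size $n^{1/r}$, and each level too large to enumerate costs a factor of order $k/r$.

Several questions remain. The constants $c$ and $4e$ are far apart. Both the algorithm and the reduction are randomized. Our bounds also do not describe the transition at $\delta=1/r$ itself.

Finally, our algorithm does not run in polynomial time, so it does not improve the polynomial-time ratio of [KS01]. The reduction does apply there. For large $k$, taking $r=\lfloor ck/2\rfloor$ shows that this ratio is at least $2^{\Omega(k)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not determined how the trade-off continues for $r>k$.

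## References

[ABI86] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

[arX26a] Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[arX26b] Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.

[BCLNN17] N. Bansal, P. Chalermsook, B. Laekhanukit, D. Nanongkai, and J. Nederlof. New tools and connections for exponential-time approximation. arXiv:1708.03515, 2017.

[BKNS12] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8, 2012.

[BLP15] É. Bonnet, M. Lampis, and V. Th. Paschos. Time-approximation trade-offs for inapproximable problems. arXiv:1502.05828, 2015.

[BLR25] É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.

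[BMV24] M. Bafna, D. Minzer, and N. Vyas, with an appendix by Z. Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762, 2024.

[CHK20] M. Cygan, M. M. Halldórsson, and G. Kortsarz. Tight bounds on subexponential time approximation of set cover and related problems. arXiv:2008.05374, 2020.

[CL68] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3), 1968.

[GKR00] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37, 2000.

[GLL19] F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm. In *STOC*, 2019.

[Hås01] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

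[HK03] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[HSS06] E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity*, 15(1), 2006.

[KNK14] K. Kangas, T. Niinimäki, and M. Koivisto. Learning chordal Markov networks by dynamic programming. In *NIPS*, 2014.

[KS01] D. Karger and N. Srebro. Learning Markov networks: Maximum bounded tree-width graphs. In *SODA*, 2001.

[LM24] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In *ITCS*, 2024.

[LS05] P. Liang and N. Srebro. How much of a hypertree can be captured by windmills? Technical Report MIT-CSAIL-TR-2005-002, 2005.

[LST24] E. Lee, O. Svensson, and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831, 2024.

[Sre01] N. Srebro. Maximum likelihood bounded tree-width Markov networks. In *UAI*, 2001. arXiv:1301.2311.
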